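# Sharp bounds for double robust inference in continuous updating GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far tests on the pseudo-true value of continuous updating GMM can be improved while remaining robust to both weak identification and misspecification. In the normal limit experiment, the likelihood ratio statistic for the first order condition is the largest scale equivariant statistic that has a $\chi^2$ bound. With $m$ parameters, we prove that it is bounded by $\chi^2(2m-1)$ for any number of moments and any nonsingular covariance matrix. We construct linear models which show that $2m-1$ cannot be lowered. The bound holds asymptotically at every identification strength, provided that the misspecification is small enough for covariance estimation error to be negligible. For linear moments in the normal experiment, we also bound the power of all double robust tests. Against correctly specified alternatives, and as the required power tends to one, robustness multiplies the necessary sample size by at most four, or two under a Kronecker product covariance matrix. Both constants are sharp.

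## 1 Introduction

Inference under weak identification is well understood when the moment conditions hold. The tests of Stock and Wright (2000), Moreira (2003) and Kleibergen (2005) control size at every identification strength, and Andrews et al. (2006) derive power bounds for the homoskedastic linear instrumental variables (IV) model. Less is known when the moment conditions may fail. The object of interest is then a pseudo-true value, see Hall and Inoue (2003), and the amount of misspecification is a second nuisance parameter that cannot be estimated consistently.

Kleibergen and Zhan (2021, 2025), henceforth KZ, address both problems for the continuous updating estimator (CUE) of Hansen et al. (1996). They observe that its score is the product of two asymptotically independent normal components. On this they base the double robust Lagrange multiplier (DRLM) statistic, for which they state a $\chi^2(m)$ bound, with $m$ the number of parameters. Their argument for the bound contains a monotonicity step that is checked numerically, and they leave open how much more power can be obtained. Our references to their theorems follow the 2021 version.

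The natural competitor of a score test is the likelihood ratio test. The null hypothesis is a singular cone, however, so the usual $\chi^2(m)$ approximation is not justified, see Drton (2009). Andrews and Mikusheva (2016) bound minimum distance statistics using the curvature of the null set, which is unbounded here. Closest to our work, Bei and Navjeevan (2026) give conditions under which the $\chi^2(1)$ critical value is valid for one restriction on a two-dimensional parameter. These conditions cover the product of two coefficients, and in more general settings they use a bootstrap. Ding and Yap (2026) construct two-step tests for the related quadratic restriction that defines the two stage least squares estimand.

In this paper, we prove a sharp bound for any system of $m$ bilinear restrictions on the means of two independent normal vectors. The likelihood ratio statistic is dominated by $\chi^2(2m-1)$, whatever the dimensions, means and nonsingular covariance matrices. This yields a double robust likelihood ratio (DRLR) test. With one parameter, it uses the ordinary $\chi^2(1)$ critical value under arbitrary heteroskedasticity.

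Three further results limit what can be gained. First, $2m-1$ cannot be lowered when the covariance matrix is unrestricted, even in linear models with a unique pseudo-true value. Second, every scale equivariant statistic that has a $\chi^2$ bound whenever the first order condition holds is at most DRLR. Third, there are heteroskedastic linear models in which every double robust test needs almost four times as many observations as the best test that assumes correct specification. As the required power tends to one, four is the worst possible factor for linear models in the normal experiment.

Section 2 sets up the testing problem. Section 3 introduces the DRLR test and derives its sharp bound. Section 4 contains the power bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 The pseudo-true value and the limit experiment

Let $f_T(\theta)$ be a $k\times1$ sample moment vector for the $m\times 1$ parameter $\theta$, with $k>m$. Denote its mean by $\mu_f(\theta)$ and its Jacobian by $q_T(\theta)$. The covariance matrix $V(\theta)$ of $\sqrt T(f_T',\operatorname{vec}(q_T)')'$ has blocks $V_{ff}$, $V_{\theta f}$ and $V_{\theta\theta}$, and $V_{\theta\theta.f}=V_{\theta\theta}-V_{\theta f}V_{ff}^{-1}V_{\theta f}'$. Hats denote estimators.

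The pseudo-true value $\theta^*$ minimizes
$$Q(\theta)=T\mu_f(\theta)'V_{ff}(\theta)^{-1}\mu_f(\theta).$$
By Theorem 1 of KZ, it satisfies the first order condition (FOC)
$$\mu_f'V_{ff}^{-1}D_f=0,\qquad \operatorname{vec}(D_f)=\operatorname{vec}(Eq_T)-V_{\theta f}V_{ff}^{-1}\mu_f. \tag{1}$$
Arguments equal to $\theta^*$ are omitted. The estimator $\hat D$ of $D_f$ is given by $\operatorname{vec}(\hat D)=\operatorname{vec}(q_T)-\hat V_{\theta f}\hat V_{ff}^{-1}f_T$. All population quantities may depend on $T$.

**Assumption 1.** *At $\theta^*$, $V$ converges to a positive definite matrix $\bar V$, and $\sqrt T\big((f_T-\mu_f)',\operatorname{vec}(q_T-Eq_T)'\big)'\to_d N(0,\bar V)$.*

**Assumption 2.** *At $\theta^*$, $(1+\sqrt T\|\mu_f\|)\,\|\hat V-V\|\to_p0$.*

These assumptions do not restrict the identification strength. If $\hat V$ is $\sqrt T$-consistent, Assumption 2 allows $\mu_f$ to vanish arbitrarily slowly. It does not cover fixed misspecification, for which the estimation error in $\hat V$ matters to first order.

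Under the local to zero sequences of KZ, $\sqrt TV_{ff}^{-1/2}(f_T,\hat D)$ converges in distribution to $(X,Y)$, with
$$X\sim N(\mu,I_k),\qquad \operatorname{vec}(Y)\sim N(\operatorname{vec}(D),\Sigma),\qquad X\text{ and }Y\text{ independent}. \tag{2}$$
Here $\Sigma$ is known and positive definite. The FOC states that $(\mu,D)$ belongs to the cone
$$\mathcal N=\{(a,B)\in\mathbb R^k\times\mathbb R^{k\times m}:B'a=0\}.$$

We specify our examples by writing $F(\theta)=\sqrt Tf_T(\theta)$ as a linear function of a normal vector. That vector is $\sqrt T$ times the average of $T$ i.i.d. normal observations with the same covariance matrix and with the mean divided by $\sqrt T$. Assumptions 1 and 2 then hold with the sample covariance matrix as $\hat V$.

**Proposition 1.** For every $\Sigma$ and every $(\mu,D)\in\mathcal N$, there is a model with moments quadratic in $\theta$ in which $\theta^*=0$ minimizes $Q$ and the limit experiment is (2).

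**Proof.** See the Appendix. ∎

A test that uses only $(X,Y,\Sigma)$ and is meant for general GMM must therefore control size on all of $\mathcal N$.

## 3 Double robust likelihood ratio test

### 3.1 DRLR statistic

**Definition 1.** The DRLR statistic for testing $H_0:\theta=\theta^*$ is
$$DRLR(\theta^*)=T\min_{(a,B):\,B'\hat V_{ff}^{-1}a=0}\Big[(f_T-a)'\hat V_{ff}^{-1}(f_T-a)+\operatorname{vec}(\hat D-B)'\hat V_{\theta\theta.f}^{-1}\operatorname{vec}(\hat D-B)\Big].$$

In (2), DRLR is the squared Mahalanobis distance from $(X,Y)$ to $\mathcal N$. It is continuous in $(X,Y,\Sigma)$, so it gives the limit of $DRLR(\theta^*)$ under local to zero sequences. Since $\mathcal N$ is the union over unit vectors $e$ of the subspaces $\{a\in\mathbb Re,\ B'e=0\}$,
$$DRLR=\min_{\|e\|=1}\big[X'X-(e'X)^2+e'Y\,W(e)^{-1}Y'e\big],\qquad W(e)=(I_m\otimes e)'\Sigma(I_m\otimes e). \tag{3}$$
The minimum must be the global one. In the same notation, $DRLM=X'Y[W(X)+Y'Y]^{-1}Y'X$.

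**Running example: One factor asset pricing and homoskedastic IV.** In these models, with $m=1$ and i.i.d. homoskedastic errors, $Y$ can be scaled so that $\Sigma=I_k$. The minimum in (3) is then $X'X$ minus the largest eigenvalue of $XX'-YY'$. With $R=X'X+Y'Y$,
$$DRLR=\tfrac12\Big[R-\sqrt{R^2-4(X'Y)^2}\Big],\qquad DRLM=DRLR\,\Big(1-\frac{DRLR}{R}\Big). \tag{4}$$
Hence DRLR exceeds DRLM with probability one.

### 3.2 Size of the DRLR test

We write $S\preceq\chi^2(d)$ if $\Pr[S>c]\le\Pr[\chi^2(d)>c]$ for all $c$. The $1-\alpha$ quantile of $\chi^2(d)$ is $cv_d(\alpha)$. A function $h(x,y)$ is *bi-affine* if it is affine in each argument when the other is held fixed.

**Theorem 1:** Let $X\sim N(a,V_1)$ and $Y\sim N(b,V_2)$ be independent vectors of any dimensions, with $V_1$ and $V_2$ positive definite. Let $h$ be a bi-affine function with values in $\mathbb R^m$ and $h(a,b)=0$. Then
$$\min_{h(x,y)=0}\big[(X-x)'V_1^{-1}(X-x)+(Y-y)'V_2^{-1}(Y-y)\big]\preceq\chi^2(2m-1).$$

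**Proof.** See the Appendix. ∎

The proof first conditions on all but $m$ coordinates of each vector, in such a way that the conditional mean still satisfies the restrictions. This applies the conditioning argument of Kleibergen (2005) twice, and is in the spirit of the localization that Klartag (2018) uses for complex analytic sets. A topological argument then shows that the remaining null set in $\mathbb R^{2m}$ contains a line or a rectangular hyperbola through the conditional mean. That curve saves one degree of freedom.

Theorem 1 also applies outside GMM. For example, inverting the likelihood ratio test of $a'b=c$ with $\chi^2(1)$ critical values gives a valid confidence set for the inner product of two independently estimated normal means in any dimension.

Independence cannot be dropped. Let $X=U+\varepsilon\tilde U$ and $Y=U-\varepsilon\tilde U$, for independent standard normal $k$-vectors $U$ and $\tilde U$. The statistic for $a'b=0$ then tends to $U'U\sim\chi^2(k)$ as $\varepsilon\to0$. For the CUE, independence comes from the recentering of the Jacobian in (1).

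**Theorem 2:** When Assumptions 1 and 2 hold and $\theta^*$ satisfies (1),
$$\limsup_{T\to\infty}\Pr\big[DRLR(\theta^*)>cv_{2m-1}(\alpha)\big]\le\alpha\qquad\text{for all }\alpha\in(0,1).$$

**Proof.** See the Appendix. ∎

For $m=1$, the 5% critical value is 3.84 for all $k$ and $\Sigma$. In the running example, (4) shows that the DRLR test is strictly more powerful at every alternative than the DRLM test with this critical value.

### 3.3 Sharpness of the bound

The FOC consists of $m$ equations, so one might expect $m$ degrees of freedom to suffice. Consider, however, the $m$ bi-affine equations
$$x_j=y_j\quad(j<m),\qquad \sum_{j<m}x_jy_j=\varepsilon x_m.$$
They imply $\sum_{j<m}y_j^2=\varepsilon x_m$. As $\varepsilon\downarrow0$, they therefore set $2m-2$ coordinates to zero and restrict the sign of one more. The next theorem embeds this system in a linear GMM model.

**Theorem 3:** For every $k>m$, there are linear moment models indexed by $\varepsilon\in(0,\frac12]$ with the following properties. Each has a positive definite covariance matrix, and $\theta^*=0$ is the unique global minimizer of $Q$. In their limit experiments, for all $c>0$,
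$$\liminf_{\varepsilon\to0}\Pr[DRLR>c]\ \ge\ \tfrac12\Pr[\chi^2(2m-2)>c]+\tfrac12\Pr[\chi^2(2m-1)>c]$$
when $m\ge2$. When $m=1$, the lower bound is $\Pr[\chi^2(1)>c]$.

**Proof.** See the Appendix. ∎

For $d<2m-1$, the ratio $\Pr[\chi^2(d)>c]/\Pr[\chi^2(2m-1)>c]$ tends to zero as $c\to\infty$. Theorems 1 and 3 therefore determine the degrees of freedom exactly.

**Corollary 1.** Let $k>m$ and let $d>0$ be real. In (2), $DRLR\preceq\chi^2(d)$ for all $\Sigma$ and all $(\mu,D)\in\mathcal N$ if and only if $d\ge2m-1$.

At a fixed level, the two theorems confine the smallest valid constant critical value to the narrow range in Table 1. They also show that the size of the DRLR test with $\chi^2(m)$ critical values tends to one as $m$ grows.

**Table 1: 5% critical values**

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\chi^2(m)$ | 3.84 | 5.99 | 7.81 | 9.49 | 11.07 |
| Necessary (Theorem 3) | 3.84 | 7.05 | 10.37 | 13.40 | 16.27 |
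| Sufficient (Theorem 2) | 3.84 | 7.81 | 11.07 | 14.07 | 16.92 |

The covariance matrices in Theorem 3 become ill-conditioned as $\varepsilon\to0$. For $m\ge2$, a particular $\Sigma$ or a restricted class of covariance matrices may admit a smaller critical value.

## 4 Power

### 4.1 The largest statistic with a $\chi^2$ bound

Call a measurable statistic *scale equivariant* if $S(tX,tY)=t^2S(X,Y)$ for all $t>0$. The Anderson–Rubin statistic $X'X$ has this property. So do DRLM, DRLR and the score statistic $KLM=X'Y(Y'Y)^{-1}Y'X$ of Kleibergen (2005).

**Theorem 4:** Fix $\Sigma$ in (2). Suppose that $S$ is scale equivariant and that, for some finite $d$, $S\preceq\chi^2(d)$ at every $(\mu,D)\in\mathcal N$. Then $S\le DRLR$ almost everywhere.

**Proof.** See the Appendix. ∎

The argument is of the large deviation type that Hoeffding (1965) uses for likelihood ratio tests. For $m=1$, Theorem 1 shows that the upper limit is attained.

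**Corollary 2.** Let $m=1$ in (2). Consider the tests that compare a scale equivariant statistic, bounded by $\chi^2(1)$ on $\mathcal N$, with $cv_1(\alpha)$. For every $k$, $\Sigma$ and $\alpha$, the DRLR test is uniformly most powerful in this class.

The class in Corollary 2 contains the DRLM test only if $\Sigma$ is proportional to $I_k$. For any other $\Sigma$, there is a $(\mu,D)\in\mathcal N$ with $\mu'\Sigma D<0$. Put $X=\mu+tD$, $Y=D+t\Sigma\mu$ and $\nu=D'D+\mu'\Sigma\mu$. Then $DRLR\le t^2\nu$, while
$$DRLM=t^2\nu-2t^3\mu'\Sigma D+O(t^4).$$
So DRLM exceeds DRLR on an open set, and by Theorem 4 the bound in Theorem 5 of KZ cannot hold at all levels for this $\Sigma$.

**Proposition 2.** In (2), $DRLR\le KLM$. If $\mu$ and $\Sigma$ are fixed and the smallest singular value of $D$ tends to infinity, then $KLM-DRLR\to_p0$, whether or not the FOC holds.

**Proof.** See the Appendix. ∎

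With one parameter, the DRLR test thus has the same local power as the KLM test under strong identification. For $m\ge2$, it is conservative in that case.

### 4.2 A power bound for all double robust tests

Theorem 4 does not cover data-dependent critical values. It also does not cover tests which use that $\theta^*$ is the global minimizer, as the power improvement rule of KZ does. Such tests can reject at other stationary points, where DRLM and DRLR are both zero. For linear moments, we now give a bound that applies to every test.

Let $F(\theta)=g+G\theta$, where $Z=\operatorname{vec}(g,G)\sim N(\zeta,V)$ has dimension $n=k(m+1)$ and $V$ is known and positive definite. Write $Q_\zeta$ for the population objective function and $Q_Z$ for its sample analog. We test $H_0:\theta^*=0$. A test is *double robust* at level $\alpha$ if it rejects with probability at most $\alpha$ whenever zero minimizes $Q_\zeta$.

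An alternative $\zeta$ is *correctly specified* if $Q_\zeta(\theta)=0$ for some $\theta$ and $\lambda=Q_\zeta(0)>0$. The number $\lambda$ is the noncentrality parameter of the Anderson–Rubin statistic, and it is proportional to the sample size. If size only has to be controlled under correct specification, the null hypothesis is a linear subspace at distance $\sqrt\lambda$ from $\zeta$. The highest attainable power is then
$$\Phi(\sqrt\lambda-z_\alpha), \tag{5}$$
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 5:** Let $k>m$. Set $\kappa=4$ for the class of all positive definite $V$. Set $\kappa=2$ for the class of Kronecker products $V=\Omega\otimes\Psi$, with $\Psi$ of dimension $k\times k$.

**a.** For every $V$ in the class, the test that rejects when
$$Q_Z(0)^{1/2}-\inf_\theta Q_Z(\theta)^{1/2}>\sqrt{\kappa\, cv_n(\alpha)}$$
is double robust. Its power is at least $1-\beta$ at every correctly specified alternative with
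$$\lambda>\kappa\Big(\sqrt{cv_n(\alpha)}+\sqrt{cv_n(\beta)}\Big)^2.$$

**b.** For every $\kappa'\in(0,\kappa)$, there are a $V$ in the class and a ray $\{t\zeta:t>0\}$ of correctly specified alternatives on which every double robust test, at any level $\alpha$, has power at most
$$\Phi\big(\sqrt{\lambda/\kappa'}-z_\alpha\big).$$
This remains true if size only has to be controlled where zero is the unique minimizer.

**Proof.** See the Appendix. ∎

By (5), power $1-\beta>\alpha$ requires $\lambda=(z_\alpha+z_\beta)^2$ when correct specification is assumed. In the models of part b, a double robust test requires at least $\kappa'$ times as many observations. Since $cv_n(\beta)/z_\beta^2\to1$ as $\beta\to0$, part a shows that the limiting ratio never exceeds $\kappa$, for fixed $\alpha$, $k$ and $m$. The test in part a is conservative, and serves only to establish this constant.

For $m=1$ and $k=2$, the example with $\kappa=4$ is an IV regression with two group indicators as instruments and group-specific error covariance matrices. Moreira et al. (2026) analyze power losses of particular weak identification robust tests in IV regression. The loss in Theorem 5b is shared by all tests that allow for misspecification.

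## 5 Conclusions

The independence of the two components of the CUE score implies a $\chi^2(2m-1)$ bound for the likelihood ratio statistic, and this bound is sharp for unrestricted covariance matrices. With one parameter, the DRLR test is the most powerful test of the FOC that uses a scale equivariant statistic with a $\chi^2(1)$ bound. In linear models, no test avoids a worst-case factor of four in sample size, or two under a Kronecker structure. For $m\ge2$, the exact worst-case critical value at a fixed level remains open within the range of Table 1.

## Appendix: Lemmas and proofs

We repeatedly use that, by the Cauchy–Schwarz inequality,
$$Q(\theta)\ge\frac{(E\,w'F(\theta))^2}{\operatorname{var}(w'F(\theta))}\qquad\text{for every nonrandom }w\ne0. \tag{6}$$

### A.1 Lemmas

Lemma 1 is a known fact about real algebras, see Kaplan and Yorke (1979). Lemma 2 concerns the two-dimensional product problem studied by Bei and Navjeevan (2026). We prove both in the form that we need.

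**Lemma 1.** If $C:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ is bilinear, then $C(w,w)=\gamma w$ for some unit vector $w$ and some real $\gamma$, possibly zero.

**Proof.** The case $m=1$ is trivial. Let $m\ge2$ and suppose that no such $w$ exists. Then $w\mapsto C(w,w)/\|C(w,w)\|$ is a smooth map from the unit sphere to itself. The segment from $w$ to $C(w,w)$ avoids zero, so the map is homotopic to the identity and has degree one. The map is also even, so the preimages of a regular value come in pairs $\pm w$. Its degree is therefore even, a contradiction. ∎

**Lemma 2.** Let $H\subset\mathbb R^2$ be the zero set of $\ell(s,t)=b_1s+b_2t+b_3st$, and let $U\sim N(0,I_2)$. Then $\operatorname{dist}(U,H)^2\preceq\chi^2(1)$.

**Proof.** If $b_1=b_2=0$, then $H$ contains a line through the origin and the claim follows. Otherwise, identify $\mathbb R^2$ with $\mathbb C$. After rotating the plane and multiplying $\ell$ by a constant, $\ell(z)=\operatorname{Re}(z+\gamma z^2)$ for some $\gamma\in\mathbb C$.

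Fix $r>0$ and condition on $|U|=\rho$. If $\rho\le r$, then $\operatorname{dist}(U,H)\le r$ because $0\in H$. So let $\rho>r$ and $\omega=\arccos(r/\rho)\in(0,\pi/2)$. The angles $\varphi$ with $|\rho\cos\varphi|>r$ have measure $4\omega$. It therefore suffices to show that
$$A=\{\varphi\bmod2\pi:\operatorname{dist}(\rho e^{i\varphi},H)>r\}$$
has measure $|A|\le4\omega$. For $\varphi\in A$, the function $\ell$ has a constant strict sign on the closed disc $\Delta_\varphi$ with center $\rho e^{i\varphi}$ and radius $r$.

Let $\Gamma$ be the circle with center zero and radius $\rho\sin\omega$. By the cosine rule, $\Gamma\cap\Delta_\varphi$ is the closed arc of angular length $\pi-2\omega$ centered at angle $\varphi$. On $\Gamma$, $\ell$ is a nonzero trigonometric polynomial with mean zero. Its zeros cut $\Gamma$ into finitely many open arcs $I_j$, whose angular lengths $l_j$ sum to $2\pi$.

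Let $A_j$ consist of those $\varphi\in A$ for which $\Gamma\cap\Delta_\varphi\subset I_j$. These sets partition $A$, and each nonempty one satisfies
$$|A_j|\le l_j-(\pi-2\omega). \tag{7}$$
If at least two are nonempty, then $|A|\le2\pi-2(\pi-2\omega)=4\omega$.

It remains to treat the case in which $A$ equals a single nonempty $A_j$. Then $\ell$ has the same sign on all discs $\Delta_\varphi$ with $\varphi\in A$. Replacing $\ell(z)$ by $-\ell(-z)$ if necessary, we take this sign to be positive.

*Case $\omega\ge\pi/6$.* The values of $\ell$ at any three equally spaced points of $\Gamma$ sum to zero. Hence $l_j\le4\pi/3$, and (7) gives $|A|\le\pi/3+2\omega\le4\omega$.

*Case $\omega<\pi/6$.* Define $\delta\in(0,\pi/2)$ by $\cos^2\delta=\cos2\omega$. Then $\cos\delta\ge\cos2\omega$, so $\delta\le2\omega$. Take $\varphi\in A$ and $|\psi|\le\pi/2-\delta$, and put $w=\frac12\rho\cos\psi\,e^{i(\varphi+\psi)}\neq0$. We have
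$$|w|^2+|w-\rho e^{i\varphi}|^2=\rho^2(1-\tfrac12\cos^2\psi)\le\rho^2(1-\tfrac12\sin^2\delta)=r^2.$$
So $w$ is interior to $\Delta_\varphi$. The line $\{w(1+is):s\in\mathbb R\}$ meets $\Delta_\varphi$ for $s$ in an interval $[-s_1,s_2]$, with $s_1,s_2>0$. By the intersecting chords theorem,
$$s_1s_2|w|^2=r^2-|w-\rho e^{i\varphi}|^2\ge|w|^2.$$
Hence $z_1=w(1+is_2)$ and $z_2=w(1-i/s_2)$ both lie in $\Delta_\varphi$. They satisfy $z_1+s_2^2z_2=(1+s_2^2)w$ and $z_1^2+s_2^2z_2^2=0$, so
$$(1+s_2^2)\operatorname{Re}w=\ell(z_1)+s_2^2\,\ell(z_2)>0.$$
Thus $\cos(\varphi+\psi)>0$ for all $|\psi|\le\pi/2-\delta$. This forces $|\varphi|<\delta$ modulo $2\pi$, so $|A|\le2\delta\le4\omega$. ∎

### A.2 Proof of Proposition 1

Let $F(\theta)=X+Y\theta+U\|\theta\|^2$, where $U\sim N(K\mu,I_k)$ is independent of $(X,Y)$ and $K>\max(1,\|\Sigma\|)$. At $\theta=0$, the moment vector is $X$ and the recentered Jacobian is $Y$. If $\mu=0$, then $Q(0)=0$ is minimal. Otherwise, (6) with $w=\mu$ and the condition $D'\mu=0$ give, for $\theta\ne0$,
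$$Q(\theta)\ge\|\mu\|^2\frac{(1+K\|\theta\|^2)^2}{1+\|\Sigma\|\|\theta\|^2+\|\theta\|^4}>\|\mu\|^2=Q(0).\qquad∎$$

### A.3 Proof of Theorem 1

Separate affine transformations of $x$ and $y$ preserve bi-affinity. We may therefore take $X\sim N(0,I_p)$, $Y\sim N(0,I_q)$ and $h(0,0)=0$. By adding coordinates on which $h$ does not depend, we may also take $p,q\ge m$. The statistic is the squared Euclidean distance from $(X,Y)$ to $\{h=0\}$.

*Reduction to dimension $2m$.* The map $x\mapsto h(x,0)$ is linear with values in $\mathbb R^m$, so its kernel contains a subspace $K_1$ of dimension $p-m$. Write $X=x_0+\xi$, with $x_0\in K_1$ and $\xi\in K_1^\perp$, and condition on $x_0$.

Since $h(x_0,0)=0$, the map $y\mapsto h(x_0,y)$ is linear too. Its kernel contains a subspace $K_2$ of dimension $q-m$ that depends only on $x_0$. Write $Y=y_0+\eta$, with $y_0\in K_2$ and $\eta\in K_2^\perp$, and condition on $y_0$ as well.

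In orthonormal coordinates, $(\xi,\eta)$ is now standard normal on $\mathbb R^m\times\mathbb R^m$. Because $h(x_0,y_0)=0$,
$$\tilde h(\xi,\eta):=h(x_0+\xi,y_0+\eta)=A\xi+B\eta+C(\xi,\eta),$$
where the $m\times m$ matrices $A,B$ and the bilinear map $C$ are fixed by the conditioning. The statistic is at most the squared distance from $(\xi,\eta)$ to $M=\{\tilde h=0\}$. By two applications of Fubini's theorem, it suffices to bound this squared distance by $\chi^2(2m-1)$ for each fixed $(x_0,y_0)$.

*A line or a hyperbola in $M$.* If $A$ or $B$ is singular, then $M$ contains a line through the origin. The squared distance to that line is $\chi^2(2m-1)$ distributed, which gives the bound.

Otherwise, apply Lemma 1 to $(w_1,w_2)\mapsto C(A^{-1}w_1,B^{-1}w_2)$. This yields a unit vector $w$ such that $u=A^{-1}w$ and $v=B^{-1}w$ satisfy $C(u,v)=\gamma w$. Hence
$$\tilde h(su,tv)=(s+t+\gamma st)\,w\qquad\text{for all real }s,t.$$
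The vectors $(u,0)$ and $(0,v)$ are orthogonal. On the plane $\Pi$ that they span, $(s\|u\|,t\|v\|)$ are orthonormal coordinates, so $M\cap\Pi$ has the form in Lemma 2. Let $U$ and $U^\perp$ be the projections of $(\xi,\eta)$ on $\Pi$ and on its orthogonal complement. Then
$$\operatorname{dist}((\xi,\eta),M)^2\le\|U^\perp\|^2+\operatorname{dist}(U,M\cap\Pi)^2.$$
The two terms are independent. The first is $\chi^2(2m-2)$ distributed, or zero if $m=1$. The second is dominated by $\chi^2(1)$ by Lemma 2. Their sum is therefore dominated by $\chi^2(2m-1)$. ∎

### A.4 Proof of Theorem 2

Put $Z_T=\sqrt T(\hat V_{ff}^{-1}f_T,\hat D)$ and $p_T=\sqrt T(V_{ff}^{-1}\mu_f,D_f)$. The point $p_T$ is nonrandom, and it lies in $\mathcal N$ by (1). After a change of variables in Definition 1, $DRLR(\theta^*)$ is the squared distance from $Z_T$ to $\mathcal N$ with weight matrix $\operatorname{diag}(\hat V_{ff},\hat V_{\theta\theta.f}^{-1})$.

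By Assumption 2, both
$$\sqrt T(\hat V_{ff}^{-1}-V_{ff}^{-1})\mu_f\qquad\text{and}\qquad\sqrt T(\hat V_{\theta f}\hat V_{ff}^{-1}-V_{\theta f}V_{ff}^{-1})\mu_f$$
are $o_p(1)$. Assumption 1 then gives
$$\xi_T:=Z_T-p_T\to_d\xi\sim N\big(0,\operatorname{diag}(\bar V_{ff}^{-1},\bar V_{\theta\theta.f})\big).$$

Let $d_T(z)$ be the distance from $p_T+z$ to $\mathcal N$ under the limiting weight matrix. Since the weights converge to a positive definite limit, $DRLR(\theta^*)=(1+o_p(1))\,d_T(\xi_T)^2$. Each $d_T$ is 1-Lipschitz in the limiting norm and satisfies $d_T(0)=0$. A Skorokhod representation thus gives $d_T(\xi_T)-d_T(\xi)\to0$ almost surely, with $d_T(\xi)$ bounded by the norm of $\xi$. Theorem 1 gives $d_T(\xi)^2\preceq\chi^2(2m-1)$ for every $T$. The result follows from the continuity of the $\chi^2$ distribution function. ∎

### A.5 Proof of Theorem 3

*The model.* Let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^k$. Let $x=(x_0,\dots,x_{k-1})'$, $y\in\mathbb R^{m-1}$ and $U_1,\dots,U_m\in\mathbb R^k$ be independent standard normal vectors. Define $X=\varepsilon^{-1}e_0+x$, and let $Y$ have columns
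$$Y_j=e_j-\varepsilon y_je_0+\varepsilon^4U_j\quad(j<m),\qquad Y_m=-\varepsilon e_m+\sum_{j<m}y_je_j+\varepsilon^4U_m,$$
where $j$ starts at one. This is an instance of (2), with $\Sigma$ positive definite and $D'\mu=0$.

Let $L$ be the $k\times m$ matrix with columns $2\varepsilon e_1,\dots,2\varepsilon e_{m-1},-3\varepsilon^{-2}e_m$, and set
$$F(\theta)=X+(Y-e_0X'L)\theta.$$
The Jacobian is $Y$ plus a linear function of $X$. Hence the recentered Jacobian at zero is $Y$, and $V$ is positive definite.

*Zero is the unique minimizer.* We have $Q(0)=\varepsilon^{-2}$. For $w=e_0+L\theta$, we get $w'F(\theta)=e_0'X+w'Y\theta$. With $s=\varepsilon^2\sum_{j<m}\theta_j^2$ and $t=\theta_m^2$,
$$E\,w'F(\theta)=\varepsilon^{-1}(1+2s+3t),\qquad\operatorname{var}(w'F(\theta))=1+s(2\theta_m-1)^2+\varepsilon^8\|w\|^2\|\theta\|^2.$$
Use the bounds $(2\theta_m-1)^2\le2+8t$, $\|w\|^2\le\varepsilon^{-4}(1+4s+9t)$, $\|\theta\|^2\le\varepsilon^{-2}(s+t)$ and $\varepsilon^2\le\frac14$. The variance is then at most
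$$1+\tfrac94s+\tfrac14t+s^2+\tfrac{45}4st+\tfrac94t^2.$$
For $\theta\ne0$, this is strictly less than
$$(1+2s+3t)^2=1+4s+6t+4s^2+12st+9t^2.$$
So (6) gives $Q(\theta)>Q(0)$.

*The distribution of DRLR.* Let $z=(x,y,U_1,\dots,U_m)$, and let $M_\varepsilon$ be the set of values of $z$ for which $Y'X=0$. The pair $(X,Y)$ is a surjective affine function of the standard normal vector $z$. The Mahalanobis length of a change in $(X,Y)$ is therefore the smallest Euclidean length of a change in $z$ that produces it. Hence $DRLR=\operatorname{dist}(z,M_\varepsilon)^2$.

Uniformly on bounded sets, the equations that define $M_\varepsilon$ read
$$x_j=(1+\varepsilon x_0)y_j+O(\varepsilon^3)\quad(1\le j<m),\qquad\varepsilon x_m=\sum_{j<m}x_jy_j+O(\varepsilon^3).$$
They imply $\varepsilon x_m=(1+\varepsilon x_0)\|y\|^2+O(\varepsilon^3)$. As $\varepsilon\to0$, every limit point of a bounded sequence of points of $M_\varepsilon$ therefore lies in
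$$M_0=\{z:\ x_j=y_j=0\text{ for }1\le j<m,\ \ x_m\ge0\}.$$
For $m=1$, the equation gives $x_1=O(\varepsilon^2)$, and we take $M_0=\{x_1=0\}$ instead.

Since $0\in M_\varepsilon$, the points of $M_\varepsilon$ nearest to a given $z$ stay bounded. Thus $\liminf_{\varepsilon\to0}\operatorname{dist}(z,M_\varepsilon)\ge\operatorname{dist}(z,M_0)$ for every $z$. For $m\ge2$,
$$\operatorname{dist}(z,M_0)^2=\sum_{j=1}^{m-1}(x_j^2+y_j^2)+\min(x_m,0)^2,$$
which is an equal mixture of $\chi^2(2m-2)$ and $\chi^2(2m-1)$. For $m=1$, the squared distance is $x_1^2\sim\chi^2(1)$. Fatou's lemma completes the proof. ∎

### A.6 Proof of Theorem 4

Transform $(X,Y)$ linearly into a vector $Z\in\mathbb R^n$ with identity covariance matrix. The null set is still a cone, and DRLR is the squared Euclidean distance to it.

Suppose that $\{S>DRLR\}$ has positive Lebesgue measure. It is covered by the countably many sets
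$$A=\{z:\ \|z-p\|^2<r_1,\ S(z)>r_2\},$$
where $p$ ranges over a countable dense subset of the cone and $0<r_1<r_2$ are rational. One such $A$ therefore has positive measure. For $t>0$, the mean $tp$ satisfies the null hypothesis. Under this mean, scale equivariance gives
$$\Pr[S>t^2r_2]\ge\Pr[Z\in tA]\ge(2\pi)^{-n/2}\,t^n\operatorname{vol}(A)\,e^{-t^2r_1/2}.$$
On the other hand, $\Pr[\chi^2(d)>t^2r_2]=\exp(-t^2r_2/2+O(\log t))$. For large $t$, this contradicts $S\preceq\chi^2(d)$. ∎

### A.7 Proof of Proposition 2

Let $P_B$ be the projection on the column space of $B$. The point $(X-P_YX,Y)$ lies in $\mathcal N$, so $DRLR\le KLM\le X'X$.

Let $(\hat a,\hat B)$ be a nearest point of $\mathcal N$. Then $\|\hat B-Y\|^2\le\|\Sigma\|X'X=O_p(1)$. Since $\hat B'\hat a=0$, we also have $DRLR\ge\|X-\hat a\|^2\ge X'P_{\hat B}X$. The smallest singular value of $Y$ diverges in probability, so $\|P_{\hat B}-P_Y\|\to_p0$. The claim follows because $X=O_p(1)$. ∎

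### A.8 Proof of Theorem 5

**a.** Let $\Lambda(z)=Q_z(0)^{1/2}-\inf_\theta Q_z(\theta)^{1/2}$. We first show that $\Lambda$ is $\sqrt\kappa$-Lipschitz in the norm $\|z\|_V=(z'V^{-1}z)^{1/2}$.

In this norm, $Q_z(\theta)^{1/2}$ is the distance from $z$ to the subspace $\{g+G\theta=0\}$. Both terms of $\Lambda$ are therefore 1-Lipschitz, which settles the case $\kappa=4$.

For $V=\Omega\otimes\Psi$, put $M=\Psi^{-1/2}(g,G)\Omega^{-1/2}$, so that $\|\cdot\|_V$ becomes the Frobenius norm. Then $Q_z(\theta)^{1/2}=\|Mv_\theta\|$, where $v_\theta$ is the unit vector proportional to $\Omega^{1/2}(1,\theta')'$. The vectors $\pm v_\theta$ are dense in the unit sphere, so $\Lambda=\|Mv_0\|-\sigma$, with $\sigma$ the smallest singular value of $M$.

For almost every $M$, $\sigma$ is positive and simple. With $v$ its right singular vector, the gradient of $\Lambda$ is
$$\frac{Mv_0v_0'}{\|Mv_0\|}-\frac{Mvv'}{\sigma}.$$
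Both terms have unit norm, and their inner product is $\sigma(v'v_0)^2/\|Mv_0\|\ge0$. The gradient of the Lipschitz function $\Lambda$ thus has norm at most $\sqrt2$ almost everywhere. This settles the case $\kappa=2$.

It follows that $|\Lambda(Z)-\Lambda(\zeta)|\le\sqrt\kappa\,\|Z-\zeta\|_V$, where $\|Z-\zeta\|_V^2\sim\chi^2(n)$. Under the null hypothesis, $\Lambda(\zeta)=0$. At a correctly specified alternative, $\Lambda(\zeta)=\sqrt\lambda$. The size and power statements follow.

**b.** Suppose that zero is the unique minimizer of $Q_{\zeta_0}$. The same is then true of $Q_{t\zeta_0}=t^2Q_{\zeta_0}$. By the Neyman–Pearson lemma, the power of a double robust test at $t\zeta$ is at most $\Phi(t\|\zeta-\zeta_0\|_V-z_\alpha)$. It therefore suffices to find such a $\zeta_0$ and a correctly specified $\zeta$ for which $Q_\zeta(0)/\|\zeta-\zeta_0\|_V^2$ is arbitrarily close to $\kappa$. Let $e_1,\dots,e_k$ be the standard basis and let $\tau\in(0,\frac12]$.

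*Kronecker case.* Take $V=I_n$, so that $Q(\theta)=\|Eg+EG\,\theta\|^2/(1+\|\theta\|^2)$. Define
$$\zeta:\ Eg=2e_1,\ EG=(\tau e_1,2e_3,\dots,2e_{m+1}),\qquad\zeta_0:\ Eg=e_1,\ EG=((1+\tau)e_2,2e_3,\dots,2e_{m+1}).$$
The mean $\zeta$ is correctly specified, with $Q_\zeta(0)=4$. For $\theta\neq0$, we have $Q_{\zeta_0}(\theta)>1=Q_{\zeta_0}(0)$. The squared distance between the means is $1+\tau^2+(1+\tau)^2$, so the ratio tends to 2 as $\tau\to0$.

*General case.* In (2), take $\Sigma=\tau I_{km}$ and $D=(e_1-e_2,Ke_3,\dots,Ke_{m+1})$, with $K$ chosen below. Set
$$F(\theta)=X+Y\theta+\theta_1X_2e_2.$$
Let $\zeta$ correspond to $\mu=2(e_1+e_2)$, and let $\zeta_0$ correspond to $\mu=(1-\tau)(e_1+e_2)$. Under $\zeta$, the moment conditions hold at $\theta=(-2,0,\dots,0)'$, and $Q_\zeta(0)=8$. The squared distance between the means is $2(1+\tau)^2$, so the ratio tends to 4 as $\tau\to0$.

It remains to show that zero is the unique minimizer of $Q=Q_{\zeta_0}$, for which $Q(0)=2(1-\tau)^2$.

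First let $\theta=(\theta_1,0,\dots,0)'$ with $\theta_1\notin\{0,-1\}$. Put $u=1+\theta_1$, $v=u+1/u$ and $w=e_1+e_2/u$. Then $|v|\ge2$, $v(v-2)>0$, and
$$E\,w'F(\theta)=v-2\tau,\qquad\operatorname{var}(w'F(\theta))=2+\tau v(v-2).$$
Moreover,
$$(v-2\tau)^2-Q(0)\,[2+\tau v(v-2)]=v(v-2)\Big[1+\frac{2-4\tau}{v}-2\tau(1-\tau)^2\Big].$$
The right side is positive because $1+(2-4\tau)/v\ge2\tau$. So (6) gives $Q(\theta)>Q(0)$. For $\theta_1=-1$, (6) with $w=e_2$ gives $Q(\theta)\ge1/\tau>Q(0)$. This completes the case $m=1$.

Now let $b=\sum_{j\ge2}\theta_j^2>0$ and $s=1+\tau\|\theta\|^2$. The matrix $V_{ff}(\theta)$ is diagonal. Its entries equal $s$, except for the second, which equals $(1+\theta_1)^2+\tau\|\theta\|^2$. All entries are at least $c_\tau s$, for a constant $c_\tau>0$ that depends only on $\tau$.

Moving from $(\theta_1,0,\dots,0)'$ to $\theta$ leaves the means of the first two moments unchanged and raises each of their variances by $\tau b$. Their contributions to $Q$, whose sum was at least $Q(0)$, are thus multiplied by positive factors of at least $1-\tau b/(c_\tau s)$. The other moments contribute $K^2b/s$. Hence
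$$Q(\theta)\ge Q(0)+\frac bs\Big(K^2-\frac{\tau Q(0)}{c_\tau}\Big),$$
which exceeds $Q(0)$ when $K^2>\tau Q(0)/c_\tau$. ∎
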